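# Estimators that Remove Optimization Bias: Optimal Costs and Impossibility Results

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many subgradient queries are needed to estimate, with small bias, the minimizer of a Lipschitz convex function plus a strongly convex regularizer. Asi, Carmon, Jambulapati, Jin and Sidford obtained bias $\delta$ with variance and expected cost both $O(\log(1/\delta))$. They asked whether the error can also be bounded with probability one, and showed that this would give nearly linear-time private optimization of non-smooth losses. We answer this question in the negative. With exact subgradients in dimension $d$, bias $\delta$ and almost sure error $\sigma$ cost $\Theta(\sigma^{-1}\min\{\delta^{-1},\sqrt d\})$ expected queries. This is one case of a formula that is tight, up to universal constants, for every error moment $p\in[2,\infty]$. With stochastic gradients and mean squared error $\sigma^2\le1$, the optimal cost is $\Theta(\sigma^{-2}\log^2(\sigma/\delta))$, already for smooth functions of one variable. Finally, for proximal problems with a Lipschitz Hessian, the optimal dependence on the bias drops to $(\log\log(1/\delta))^2$.

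## 1 Introduction

Many learning algorithms solve a convex subproblem at every step. The gradient of a Moreau envelope, for example, is determined by a proximal point. An outer stochastic method can average away the variance of an inexact solution, but its bias accumulates. Solving a non-smooth, strongly convex subproblem to distance $\delta$ controls the bias, at a price of order $\delta^{-2}$ subgradient queries.

Asi et al. [2] showed that multilevel Monte Carlo achieves bias $\delta$ with logarithmic variance and logarithmic expected cost. This technique has since been used in robust, parallel and private optimization [6, 7]. The resulting estimator is heavy-tailed, which is an obstacle whenever the influence of one sample must be bounded. They therefore asked for a bounded estimator of comparable cost [2, Definition 3 and Appendix F.3].

More generally, *what is the price of removing bias from convex minimization?* We compute it in three settings. Each lower bound applies to all randomized algorithms, with arbitrary stopping rules.

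- *Exact subgradients, all moments.* We find the optimal cost as a function of the bias, the dimension and the $p$-th moment of the error. In high dimension it is polynomial in $1/\delta$ for every $p>2$, so the estimator requested in [2] does not exist. On the positive side, exactly unbiased estimators exist in dimension $d$. They cost $\Theta(\log^2d)$ queries at constant variance and $\Theta(\sqrt d)$ queries at constant almost sure error.
- *Stochastic gradients.* Both logarithms in the product of cost and variance in [2] are necessary. This holds in one dimension, for objectives with condition number at most 3.
- *Lipschitz Hessians.* One more derivative improves $\log^2(1/\delta)$ to $(\log\log(1/\delta))^2$, and no further.

## 2 Related Work

Multilevel Monte Carlo [11] writes a target as a telescoping sum and samples the expensive terms rarely. Rhee and Glynn [17] randomize the level to remove bias, and they optimize the level probabilities. Algorithm 1 below is their single-term estimator, tuned for a general moment. Blanchet, Glynn and Pei [3, 4] apply randomization to stochastic programs. They solve coupled empirical problems on shared samples, which a gradient oracle with fresh noise does not allow.

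The closest work is that of Asi et al. [2]. In the units of Section 3, their Theorem 1 gives bias $\delta$ and variance $\sigma^2\ge\delta^2$ with $O(\sigma^{-2}\log^2(1/\delta)+\log(1/\delta))$ expected queries. Their Appendix A.4 gives a lower bound for approximating the minimizer in distance. We know of no earlier lower bound for this problem that grows as the bias decreases at fixed error.

Lower bounds related to multilevel methods are known for infinite-dimensional quadrature [8] and for restricted families of estimators [13]. In statistics, unbiased estimation is limited by the regularity of the target [12, 15], and covariance inequalities yield trade-offs between bias and variance [9]. Lemma 2 is an inequality of this kind.

Our hard instances borrow two devices. Braun, Guzmán and Pokutta [5] hide a string of signs in an $\ell_\infty$ distance, so that a query uncovers few of them. Arjevani et al. [1] hide information in rare, large gradients. The additional difficulty here is to make one instance hard at every accuracy simultaneously, without increasing its Lipschitz constant or its noise.

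## 3 Methods and Results

**Optimization.** The target is
$$x^\star=\arg\min_x F(x),\qquad F=f+\psi .$$
The function $f:\mathbb R^d\to\mathbb R$ is convex, $G$-Lipschitz and unknown. The regularizer $\psi$ is known, proper, closed and $\mu$-strongly convex, and it may include a constraint. An algorithm learns about $f$ by querying points of $\operatorname{dom}\psi$.

We rescale so that $G=\mu=1$. For general parameters, replace $\delta$ and $\sigma$ below by $\mu\delta/G$ and $\mu\sigma/G$.

**Estimation.** For $p\in[2,\infty]$, write $\|Y\|_{L^p}$ for the $L^p$ norm of the Euclidean length $\|Y\|$. Let $q=p/(p-1)$, with $q=1$ when $p=\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Definition 1 (Optimum estimator).** A $(\delta,\sigma,p)$-estimator for a class of problems is a randomized algorithm that, on every problem in the class, halts almost surely and returns $\hat x\in\mathbb R^d$ with
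$$\|\mathbb E\hat x-x^\star\|\le\delta,\qquad \|\hat x-x^\star\|_{L^p}\le\sigma .$$
Its *cost* is the supremum over the class of its expected number of queries. The *optimal cost* is the infimum of this quantity over all such estimators.

### 3.1 Debiasing minimizers of regularized convex objectives

Suppose we can sample approximations $Y_0,\dots,Y_J$ and corrections $D_1,\dots,D_J$ satisfying
$$\|Y_j-x^\star\|_{L^p}\le\sigma/2,\qquad \mathbb ED_j=\mathbb EY_j-\mathbb EY_{j-1},\qquad \|D_j\|_{L^p}\le\eta_j. \tag{1}$$
Suppose also that sampling $Y_j$ or $D_j$ takes at most $T_j$ queries, where $T_j$ is nondecreasing. We allow $J=\infty$ if $T_j\to\infty$ and the sum $S$ below is finite. In that case $\mathbb EY_J$ means $\lim_j\mathbb EY_j$.

> **Algorithm 1: Single-term debiasing**
>
> **Set:** $S=\sum_{j=1}^J\eta_jT_j^{1/q}$ and $Q=(2S/\sigma)^q$. Let $k$ be the largest index with $T_k\le Q$, or $0$ if there is none.
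>
> **Sample:** an index $K>k$ with $\mathbb P(K=j)=\pi_j:=Q\,\eta_jT_j^{-1/p}/S$. With the remaining probability, select no index.
>
> **Return:** $Y_k+D_K/\pi_K$, or $Y_k$ if no index was selected.

**Guarantees.** We consider three classes of problems.

**Assumption 1 (Exact oracle).** A query $x$ returns $f(x)$ and a subgradient $g(x)\in\partial f(x)$, deterministically.

**Assumption 2 (Stochastic oracle).** A query $x$ returns a vector $g$, drawn with fresh randomness, such that $\mathbb Eg\in\partial f(x)$ and $\mathbb E\|g\|^2\le1$.

**Assumption 3 (Lipschitz Hessian).** Assumption 2 holds, $\psi(x)=\|x\|^2/2$, and $\nabla^2f$ is 1-Lipschitz in operator norm.

**Lemma 1 (Cost of debiasing).** *Under (1), Algorithm 1 has mean $\mathbb EY_J$, $L^p$ error at most $\sigma$, and expected cost at most $T_0+2Q$.*

With suitable approximations, Algorithm 1 is optimal in all three classes. Throughout, put
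$$\rho=\min\{\sigma,1\},\qquad \delta_d=\max\{\delta,d^{-1/2}\},\qquad \Lambda_p=\int_{\delta_d}^{\rho}r^{2/p-2}\,dr .$$

**Theorem 1 (Exact subgradients).** *Let $p\in[2,\infty]$, $\delta\ge0$ and $\delta_d\le10^{-4}\rho$. Under Assumption 1, the optimal cost of a $(\delta,\sigma,p)$-estimator is*
$$\asymp\ (\Lambda_p/\sigma)^{q}.$$

The formula specializes as follows. Only the middle row hides constants that depend on $p$.

| Error criterion | Optimal cost |
|---|---|
| $p=2$ | $\sigma^{-2}\log^2(\rho/\delta_d)$ |
| $2<p<\infty$ | $\sigma^{-p/(p-1)}\,\delta_d^{-(p-2)/(p-1)}$ |
| $p=\infty$ | $\sigma^{-1}\min\{\delta^{-1},\sqrt d\}$ |

**Theorem 2 (Stochastic gradients).** *Let $d\ge1$ and $0<\delta\le10^{-4}\rho$. Under Assumption 2, the optimal cost of a $(\delta,\sigma,2)$-estimator is*
$$\asymp\ \sigma^{-2}\log^2(\rho/\delta).$$
*The lower bound holds even for $d=1$, $\psi(x)=x^2/2$ and $1\le F''\le3$.*

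**Theorem 3 (Lipschitz Hessians).** *Let $d\ge1$, $\sigma\le1/2$ and $0<\delta\le10^{-4}\sigma$. Under Assumption 3, the optimal cost of a $(\delta,\sigma,2)$-estimator is*
$$\asymp\ \sigma^{-2}\log^2\!\left(\frac{2\log(1/\delta)}{\log(1/\sigma)}\right).$$

Letting $\delta\to0$ shows that neither stochastic class admits an exactly unbiased estimator with uniformly bounded variance and cost.

Appendix A proves Lemma 1 and the upper bounds. Appendices B and C prove the lower bounds.

#### 3.1.1 Hidden Signs

All our lower bounds use problems indexed by a uniformly random $s\in\{\pm1\}^k$. The problems share one regularizer and have minimizers $x^\star=\sum_ts_tv_t$, for fixed vectors $v_t$.

The oracle answers a query by *inspecting* signs one at a time. Which sign it inspects next, when it stops, and what it answers depend only on the query, the signs inspected so far, and independent randomness. Let $\mathcal I$ be the set of signs inspected during the whole run.

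**Lemma 2 (Covariance bound).** *Suppose $\|x^\star\|\le\sigma$ for every $s$. For any $(\delta,\sigma,p)$-estimator and any fixed vectors $w_t$,*
$$\sum_t\langle v_t,w_t\rangle-\delta\Big(\sum_t\|w_t\|^2\Big)^{1/2}\le2\sigma\,\Big\|\sum_{t\in\mathcal I}s_tw_t\Big\|_{L^q}.$$

*Proof.* Put $Z=\sum_ts_tw_t$, so that $\mathbb E\langle x^\star,Z\rangle=\sum_t\langle v_t,w_t\rangle$. Conditioning on $s$ and using the bias bound gives
$$|\mathbb E\langle\hat x-x^\star,Z\rangle|\le\delta\,\mathbb E\|Z\|\le\delta\Big(\sum_t\|w_t\|^2\Big)^{1/2}.$$

Now fix the auxiliary randomness of the algorithm and the oracle. The run is then a decision tree on $s$. At each leaf $\hat x$ is constant and the uninspected signs are uniform. Therefore
$$\mathbb E\langle\hat x,Z\rangle=\mathbb E\Big\langle\hat x,\sum_{t\in\mathcal I}s_tw_t\Big\rangle .$$
Hölder's inequality and $\|\hat x\|_{L^p}\le2\sigma$ finish the proof. ∎

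**Comparison with earlier bounds.**

*Upper bounds.* The upper bound in Theorem 2 is a retuning of [2] that replaces $\log(1/\delta)$ by $\log(\rho/\delta)$. The larger gains are in the other two theorems. Theorem 1 removes all dependence on $\delta$ below $d^{-1/2}$, and Theorem 3 reduces the number of levels exponentially.

*Lower bounds.* The usual bound $\Omega(\sigma^{-2})$ measures only the cost of accuracy. Theorems 1–3 identify the additional cost of low bias up to constant factors.

*Oracles.* The lower bound in Theorem 1 uses no noise. It therefore also applies to stochastic models with bounded gradients or reusable samples.

## 4 Bounded estimators of proximal points

The estimator requested in [2, Definition 3] has bias $\delta$, and both its almost sure error and its expected cost are at most logarithmic in $1/\delta$. Theorem 1 rules this out using a constrained instance. The obstruction is also present for an unconstrained proximal point.

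**Proposition 1.** *Let $\psi(x)=\|x\|^2/2$ on $\mathbb R^d$ and $\delta_d\le10^{-4}\rho$. Under Assumption 1, every $(\delta,\sigma,p)$-estimator has cost*
$$N\gtrsim\sigma^{-q}\delta_d^{\,q-2}.$$

*Proof.* Set $n=\lfloor(10\delta_d)^{-2}\rfloor$, $a=1/(3n)$ and $r=(18n)^{-1/2}$. Then $n+1\le d$, $r\ge2\delta_d$ and $a=6r^2$.

Draw independent signs $s_1,\dots,s_n,b$ and let $y=as$. We use coordinates $(x,\xi)\in\mathbb R^n\times\mathbb R$, and $f$ ignores any others. Define
$$f(x,\xi)=\max\Big\{\tfrac23\|x-y\|_\infty+r(|\xi|-r)_+,\ \ \langle y,y-x\rangle+r(r-b\xi)\Big\}.$$
This function is convex and 1-Lipschitz. Both terms vanish at $(y,br)$, and the second is affine with gradient $-(y,br)$. Hence $x^\star=(y,br)$, and $\|x^\star\|=(6n)^{-1/2}\le\sigma$.

Since $\|y\|_1=1/3$, the second term is at most
$$\tfrac13\|x-y\|_\infty+2r^2+r(|\xi|-r)_+ .$$
The first term therefore attains the maximum whenever $\|x-y\|_\infty\ge a$.

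The oracle inspects the $s_t$ in decreasing order of $|x_t|$, breaking ties by index. It stops at the first $t$ with $s_t\ne\operatorname{sgn}x_t$, where $\operatorname{sgn}0=1$. At this coordinate $|x_t-y_t|=|x_t|+a\ge a$, and no later coordinate has a larger error. The inspected signs thus determine the value of $f$ and a subgradient. If all $n$ signs agree, the oracle also inspects $b$.

Each newly inspected $s_t$ ends the scan with probability $1/2$. A query therefore uncovers at most two new $s_t$ in conditional expectation, and the whole run uncovers at most $2N$ in expectation. By Markov's inequality, $b$ is inspected with probability at most $2N/n$.

Apply Lemma 2, taking the unit vector along $\xi$ for the sign $b$ and zero for the other signs. This gives
$$r/2\le r-\delta\le2\sigma(2N/n)^{1/q}.$$
Thus $N\ge\frac n2\,(r/(4\sigma))^q\gtrsim\sigma^{-q}\delta_d^{q-2}$. ∎

Taking $p=\infty$ and $d\ge\delta^{-2}$ gives $N\sigma\gtrsim1/\delta$, so $N$ and $\sigma$ cannot both be polylogarithmic. Taking $p=3$ rules out the relaxation to sub-Gaussian or sub-exponential errors as well.

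## 5 Discussion

In high dimension, the heavy tails of the multilevel optimum estimator are unavoidable. No moment above the second can be kept polylogarithmic at polylogarithmic cost. This closes the route to fast private optimization through the bounded estimator of [2]. It does not give a lower bound for private optimization itself.

Three restrictions remain.

- The dimension-dependent upper bound counts queries and uses exact barycenters. We make no claim about its running time.
- The instance for $p=2$ in Theorem 1 restricts queries to a box. The instances in Proposition 1 and Theorems 2 and 3 are unconstrained.
- The one-dimensional instances use noise with only a bounded second moment. We do not determine the optimal cost in fixed dimension when the noise is bounded.

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
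2. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021. arXiv:2106.09481.
3. J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
4. J. Blanchet, P. Glynn and Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
5. G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.
6. Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.
7. Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
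8. J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics*, 2009.
9. A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023.
10. A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
11. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
12. K. Hirano and J. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.
13. N. Kahalé. On the effective dimension and multilevel Monte Carlo. arXiv:2111.03561, 2021.
14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
15. Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
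16. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
17. C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
18. V. Suriyakumar and A. Wilson. Algorithms that approximate data removal: new results and limitations. *NeurIPS*, 2022.

## A Proof of the upper bounds

We use the following comparison of sums and integrals. Let $\alpha\in[0,1]$ and $0<a\le b/2$. If $r_1>\dots>r_J$ is geometric with a fixed ratio, $r_1\asymp b$ and $r_J\asymp a$, then
$$\sum_jr_j^{-\alpha}\ \asymp\ \int_a^br^{-\alpha-1}\,dr\ \gtrsim\ a^{-\alpha}. \tag{2}$$
The constants do not depend on $\alpha$, because $r^{-\alpha}$ changes by at most a factor of two on each dyadic interval.

### A.1 Proof of Lemma 1

By construction $\sum_{j>k}\pi_jT_j\le Q$. Since $T_j>Q$ for $j>k$, the $\pi_j$ sum to at most one. The expected cost is at most $T_k+Q\le T_0+2Q$, and the mean telescopes to $\mathbb EY_J$.

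For $p<\infty$, the $p$-th moment of the correction is at most
$$\sum_{j>k}\pi_j^{1-p}\eta_j^p=(S/Q)^{p-1}\sum_{j>k}\eta_jT_j^{1/q}\le S^p/Q^{p-1}=(\sigma/2)^p .$$
For $p=\infty$, its length is at most $\eta_j/\pi_j=\sigma/2$. Adding the error of $Y_k$ proves the lemma. ∎

### A.2 Two solvers

The first solver is the proximal stochastic gradient method. To bound its bias we fix the Hessian at the minimizer and control a quadratic remainder, as in the analysis of the infinitesimal jackknife in [18]. Related bias expansions for stochastic gradient descent appear in [10].

**Lemma 3.** *Let $x_0=\arg\min\psi$, let $g_t$ be the oracle's answer at $x_t$, and set*
$$x_{t+1}=\arg\min_x\Big\{\langle g_t,x\rangle+\psi(x)+\tfrac t4\|x-x_t\|^2\Big\}.$$
*Under Assumption 1 or 2, $\|x_0-x^\star\|\le1$ and $\mathbb E\|x_t-x^\star\|^2\le8/(t+1)$. Under Assumption 3, also $\|\mathbb Ex_t-x^\star\|\le8/(t+1)$.*

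*Proof.* Choose $g^\star\in\partial f(x^\star)$ with $-g^\star\in\partial\psi(x^\star)$, and write $e_t=x_t-x^\star$. Strong convexity of $\psi$ gives $\|e_0\|\le\|g^\star\|\le1$.

The map $v\mapsto\arg\min_x\{\psi(x)+\frac t4\|x\|^2-\langle v,x\rangle\}$ is $\frac2{t+2}$-Lipschitz. It sends $\frac t2x_t-g_t$ to $x_{t+1}$, and it sends $\frac t2x^\star-g^\star$ to $x^\star$. Hence
$$(t+2)\|e_{t+1}\|\le\|te_t-2(g_t-g^\star)\| .$$
Monotonicity of $\partial f$ gives $\mathbb E\langle e_t,g_t-g^\star\rangle\ge0$. Also $\mathbb E\|g_t-g^\star\|^2\le4$. Therefore
$$(t+2)^2\,\mathbb E\|e_{t+1}\|^2\le t^2\,\mathbb E\|e_t\|^2+16,$$
and the mean square bound follows by induction.

Under Assumption 3 we have the identity $(t+2)e_{t+1}=te_t-2(g_t-g^\star)$. Let $H=\nabla^2f(x^\star)$. For a unit vector $v$,
$$2\ge\langle v,\nabla f(x^\star+2v)-\nabla f(x^\star)\rangle\ge2v^\top Hv-2,$$
so $0\preceq H\preceq2I$. It follows that $\|tI-2H\|\le t$ for $t\ge2$.

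The Lipschitz Hessian gives $\|\nabla f(x_t)-g^\star-He_t\|\le\|e_t\|^2/2$. For $t\ge2$ we conclude that
$$(t+2)\|\mathbb Ee_{t+1}\|\le t\|\mathbb Ee_t\|+\mathbb E\|e_t\|^2\le t\|\mathbb Ee_t\|+\frac8{t+1}.$$
The bias bound follows by induction. Its base cases $t\le2$ follow from the mean square bound. ∎

The second solver is a variant of the center-of-gravity method [16] with soft cuts. We include a proof because we need the precise argument of the logarithm. Define
$$\tau(r)=\begin{cases}r^{-2},&r\ge d^{-1/2},\\ d\log\big(e/(dr^2)\big),&r<d^{-1/2}.\end{cases}$$
This function is nonincreasing and satisfies $\tau(r)\le r^{-2}$.

**Lemma 4.** *Under Assumption 1, for every $r\in(0,1]$, a deterministic algorithm finds a point within distance $r$ of $x^\star$ using $O(\tau(r))$ queries.*

*Proof.* Lemma 3 covers $r\ge d^{-1/2}$. Otherwise, use Lemma 3 with $8d$ queries to find $z$ with $\|z-x^\star\|^2\le1/d$. Put $\epsilon=r^2/2$ and $\nu_0=\mathcal N(z,d^{-2}I)$.

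Given a finite log-concave measure $\nu_t$, let $y_t$ be its barycenter and query
$$x_t=\arg\min_x\{\psi(x)+\|x-y_t\|\}.$$
Optimality provides $h_t\in\partial\psi(x_t)$ with $\|h_t\|\le1$ and $\langle h_t,y_t-x_t\rangle=\|y_t-x_t\|$. The vector $a_t=g(x_t)+h_t\in\partial F(x_t)$ then satisfies $\|a_t\|\le2$ and
$$\langle a_t,y_t-x^\star\rangle\ge\langle a_t,x_t-x^\star\rangle\ge F(x_t)-F(x^\star). \tag{3}$$
Define $d\nu_{t+1}=e^{-u_t}\,d\nu_t$, where
$$u_t(x)=\big(1-\langle a_t,y_t-x\rangle/\epsilon\big)_+ .$$
Since $u_t$ is convex, $\nu_{t+1}$ is log-concave.

Grünbaum's inequality states that a closed half-space containing the barycenter of a log-concave density carries at least a $1/e$ fraction of its mass [14]. We have $u_t\ge1$ on such a half-space. Each step therefore multiplies the total mass by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$.

Suppose that $F(x_t)-F(x^\star)>\epsilon$ for all $t<T$. By (3), $u_t(x)\le|\langle a_t,x-x^\star\rangle|/\epsilon$. For $\gamma=\mathcal N(x^\star,(\epsilon/16)^2I)$ this gives $\mathbb E_\gamma u_t\le1/8$. Jensen's inequality now yields
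$$-T/4\ \ge\ \log\nu_T(\mathbb R^d)\ \ge\ -T/8-\mathrm{KL}(\gamma\,\|\,\nu_0).$$
The formula for the divergence between Gaussians gives
$$\mathrm{KL}(\gamma\,\|\,\nu_0)\le d\log\frac{32}{dr^2}+\frac d2 .$$
Hence $T\lesssim\tau(r)$.

After $O(\tau(r))$ steps, the queried point with the smallest value of $F$ is therefore $\epsilon$-optimal. By strong convexity it lies within distance $r$ of $x^\star$. ∎

### A.3 Choice of levels

**Theorem 1.** Let $r_j=2^{-j}\min\{1,\sigma/2\}$. Let $J$ be the first index with $r_J\le\delta$, or $J=\infty$ if $\delta=0$. Take $Y_j$ from Lemma 4 at accuracy $r_j$, and set $D_j=Y_j-Y_{j-1}$. Then (1) holds with $\eta_j=3r_j$ and $T_j\asymp\tau(r_j)$. The bias is at most $\delta$.

The levels with $r_j\ge\delta_d/2$ contribute $\lesssim\sum r_j^{2/p-1}\lesssim\Lambda_p$ to $S$, by (2). Levels with $r_j<\delta_d/2$ occur only when $\delta_d=d^{-1/2}$. They contribute
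$$\lesssim\ d^{1/q-1/2}\sum_{i\ge0}2^{-i}(1+i)\ \lesssim\ \delta_d^{2/p-1}\ \lesssim\ \Lambda_p .$$
Thus $Q\lesssim(\Lambda_p/\sigma)^q$.

If $\sigma\ge2$, use $Y_0=\arg\min\psi$ and $T_0=0$. If $\sigma<2$, then $T_0\lesssim\sigma^{-2}\lesssim(\Lambda_p/\sigma)^q$, because $\Lambda_p\gtrsim\rho^{2/p-1}$. Lemma 1 completes the bound.

**Theorem 2.** Use the same $r_j$ and $J$. Let $Y_j$ be the iterate of Lemma 3 after $\lceil8/r_j^2\rceil$ steps, and let $D_j=Y_j-Y_{j-1}$. As before, use $Y_0=\arg\min\psi$ when $\sigma\ge2$.

Then $\eta_j=3r_j$ and $T_j\asymp r_j^{-2}$ for $j\ge1$. So $S\lesssim J\lesssim\log(\rho/\delta)$ and $T_0\lesssim\sigma^{-2}$. Lemma 1 gives the claim.

**Theorem 3.** Let $t_0=\lceil32/\sigma^2\rceil$ and $t_j=t_{j-1}^2$. Let $Y_j$ be the iterate after $t_j$ steps. Let $D_j$ be $Y_j$ minus the average of $t_{j-1}$ independent copies of $Y_{j-1}$.

By both parts of Lemma 3, that average has mean squared error at most
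$$\frac{64}{t_{j-1}^2}+\frac8{t_{j-1}^2}=\frac{72}{t_j}.$$
So (1) holds with $\eta_j=12t_j^{-1/2}$ and $T_j=2t_j$, which gives $S\lesssim J$.

Take the first $J$ with $8/t_J\le\delta$. The bias is then at most $\delta$. Since $t_J=t_0^{2^J}$,
$$1+J\lesssim\log\frac{2\log(1/\delta)}{\log(1/\sigma)}.$$
Lemma 1 bounds the cost by $O((1+J)^2/\sigma^2)$. ∎

## B Proof of the lower bound in Theorem 1

### B.1 The instance

Let $n_j=4^j\lceil\rho^{-2}\rceil$, and let $J$ be the largest index with $n_J\le(8\delta_d)^{-2}$. The hypothesis of the theorem gives $J\ge1$. Also $\sum_{j=0}^Jn_j\le\frac43n_J\le d$.

Choose disjoint blocks of coordinates $B_0,\dots,B_J$ with $|B_j|=n_j$, and put $a_j=1/(3n_j)$. Let $\mathcal X$ be the box on which $|x_t|\le a_j$ for $t\in B_j$ and all other coordinates vanish. Let $\psi$ equal $\|x\|^2/2$ on $\mathcal X$ and $+\infty$ elsewhere.

Draw a uniform sign $s_t$ for each block coordinate. For $t\in B_j$ define
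$$y_t=a_js_t,\qquad u_t(x)=a_j-s_tx_t .$$
On $\mathcal X$ we have $0\le u_t\le2a_j$. Let $\bar u_j$ be the average of the $u_t$ over $B_j$. Set
$$A_t(x)=\frac13\Big(\sum_{i<j}\bar u_i(x)+2u_t(x)\Big)\quad(t\in B_j),\qquad f=\max_tA_t .$$

Each $A_t$ is affine. Its squared gradient norm is at most $\frac19(\sum_in_i^{-1}+4)<1$. So $f$ is convex and 1-Lipschitz, whatever the number of blocks.

On $\mathcal X$, maximizing over the last block gives
$$f(x)\ge\frac13\sum_{j=0}^J\bar u_j(x)=\langle y,y-x\rangle .$$
Since $f(y)=0$, it follows that $F(x)\ge F(y)+\|x-y\|^2/2$. Hence $x^\star=y$. Moreover, $\|y\|^2=\sum_j1/(9n_j)\le\sigma^2$.

### B.2 The oracle

On a query $x\in\mathcal X$, the oracle scans the blocks in the order $B_0,B_1,\dots$. Within a block it inspects signs in decreasing order of $|x_t|$, breaking ties by index. It stops at the first $t$ with $s_t\ne\operatorname{sgn}x_t$, or after the last sign.

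We claim that some inspected index attains $\max_tA_t(x)$. This is clear if all signs are inspected. Otherwise, suppose the scan stops at $t\in B_j$.

Then $u_t=a_j+|x_t|$. Earlier indices of $B_j$ have $u\le a_j$, and later ones have $u\le a_j+|x_t|$. So $t$ is a maximizer within $B_j$, and $u_t\ge\max\{a_j,\bar u_j\}$.

For $t'\in B_k$ with $k>j$,
$$3(A_{t'}-A_t)=\bar u_j-2u_t+\sum_{j<i<k}\bar u_i+2u_{t'}\le-a_j+\sum_{j<i<k}2a_i+4a_k\le0 .$$
The last step applies $2a_i+4a_{i+1}\le4a_i$ repeatedly and then uses $4a_{j+1}=a_j$. This proves the claim.

The function $A_t$ depends only on $s_t$ and the signs of earlier blocks. The oracle returns the value and gradient of the first maximizing $A_t$ in the scan order. This is a valid exact answer, and it is determined by the inspected signs.

### B.3 The cost

Consider an estimator of cost $N$, and let $R=|\mathcal I|$. Each newly inspected sign ends the current scan with probability $1/2$. Conditionally on the past, a query thus uncovers at most two new signs in expectation. Summing over queries gives $\mathbb ER\le2N$.

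Apply Lemma 2 with $v_t=a_j\mathbf e_t$ for $t\in B_j$, where $\mathbf e_t$ is the coordinate vector. Take $w_t=0$ on $B_0$, and $w_t=n_j^{1/2-1/p}\mathbf e_t$ on $B_j$ for $j\ge1$.

Put $\Sigma=\sum_{j=1}^Jn_j^{1/2-1/p}$. Then $\sum_t\langle v_t,w_t\rangle=\Sigma/3$. Since $\delta\le n_J^{-1/2}/8$,
$$\delta\Big(\sum_t\|w_t\|^2\Big)^{1/2}\le\delta\sqrt{4/3}\;n_J^{1-1/p}\le\Sigma/6 .$$

If a sign in $B_j$ with $j\ge1$ has been inspected, then so has all of $B_{j-1}$. In that case $n_j\le4R$. Consequently
$$\Big\|\sum_{t\in\mathcal I}s_tw_t\Big\|^2\le R\,(4R)^{1-2/p}\le(4R)^{2/q}.$$

Lemma 2 now gives $\Sigma/6\le2\sigma(8N)^{1/q}$. Applying (2) to the sequence $n_j^{-1/2}$ gives $\Sigma\asymp\Lambda_p$. Therefore $N\gtrsim(\Lambda_p/\sigma)^q$. ∎

## C Proof of the lower bounds in Theorems 2 and 3

It suffices to treat $d=1$, since $f$ may ignore further coordinates. Take $\psi(x)=x^2/2$.

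### C.1 The instance

Set $r_1=\rho/1000$, and define heights $r_k$ and widths $\ell_k$ as follows.

- For Theorem 2, let $\ell_k=4r_k$ and $r_{k+1}=r_k/8$.
- For Theorem 3, let $\ell_k=3\sqrt{r_k}$ and $r_{k+1}=r_k^2/36$.

Both choices satisfy
$$4r_k\le\ell_k,\qquad 2\ell_{k+1}=r_k,\qquad r_{k+1}\le r_k/8,\qquad \ell_1\le1/8 .$$

Let $J\ge1$ be the largest index with $r_J\ge4\delta$. Draw uniform signs $s_1,\dots,s_J$. Put $c_0=0$ and
$$c_k=\sum_{i\le k}s_ir_i,\qquad U_k=\{x:|x-c_{k-1}|<2\ell_k\}.$$
A point $x\in U_{k+1}$ satisfies $|x-c_k|<r_k$. Hence it also satisfies
$$|x-c_{k-1}|<2r_k\quad\text{and}\quad s_k(x-c_{k-1})>0. \tag{4}$$
In particular, the sets $U_k$ are nested.

Let $\phi:\mathbb R\to[0,1]$ be continuously differentiable and piecewise quadratic. We take it equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$, with $|\phi'|\le2$ and $|\phi''|\le4$. Define
$$\phi_k(x)=\phi\Big(\frac{x-c_{k-1}}{\ell_k}\Big),\qquad \chi(x)=\int_0^x\min\{1,(\tfrac54-|t|)_+\}\,dt,$$
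and specify $f$ through its derivative:
$$f'(x)=\chi(x)-2\sum_{k=1}^Js_kr_k\phi_k(x).$$

By (4), $\phi_k=1$ on $U_{k+1}$. So at each point at most one $\phi_k'$ is nonzero. Also $\chi(x)=x$ on $U_1$. Since $4r_k\le\ell_k$, we get $0\le f''\le2$. Monotonicity then gives $|f'|\le\sup|\chi|=3/4$.

With the parameters for Theorem 3 we have $8r_k/\ell_k^2\le1$, so $f''$ is 1-Lipschitz.

Finally, $\phi_k(c_J)=1$ for every $k$. Hence $F'(c_J)=0$, so $x^\star=c_J$ and $|x^\star|\le\sigma$.

### C.2 The oracle

For $0\le k\le J$ let $h_k(x)=x-\sum_{i\le k}s_ir_i\phi_i(x)$. Define
$$H_k(x)=h_k(x)\,\mathbf 1\{|x-c_k|\ge2r_{k+1}\}\quad(k<J),\qquad H_J=h_J .$$
Put $\Delta_k=H_k-H_{k-1}$. This function depends only on $s_1,\dots,s_k$, and it has three further properties.

1. *It vanishes outside $U_k$.* There $\phi_k=0$, and neither $H_k$ nor $H_{k-1}$ is truncated.
2. *It vanishes on $U_{k+2}$, when $k+2\le J$.* There both $H_k$ and $H_{k-1}$ are zero, by (4).
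3. *It satisfies $|\Delta_k|\le3r_k$.* On $U_k$ we have $h_{k-1}(x)=x-c_{k-1}$. If $|x-c_{k-1}|\ge2r_k$, neither term is truncated and $|\Delta_k|\le r_k$. Otherwise $H_{k-1}=0$ and $|H_k|\le3r_k$.

By the first two properties, at most two of the $\Delta_k$ are nonzero at any point.

Let $\pi_k=(50r_k)^2\le1$. On a query $x$, the oracle draws a fresh uniform $V\in[0,1]$ and returns
$$g=\chi(x)-2x\,\mathbf 1\{|x|<2r_1\}+2\sum_{k=1}^J\frac{\mathbf 1\{V\le\pi_k\}}{\pi_k}\,\Delta_k(x).$$
The expectation telescopes to $\chi(x)-2x+2h_J(x)=f'(x)$.

The deterministic part of $g$ has absolute value at most $3/4$. The random part has $L^2$ norm at most $2\cdot2\cdot3/50<1/4$. Thus $\mathbb Eg^2\le1$, and Assumption 2 holds.

To compute $g$, the oracle proceeds through $k=1,\dots,J$. It inspects $s_k$ if $x\in U_k$ and $V\le\pi_k$, and it stops otherwise. Membership in $U_k$ depends only on earlier signs. All terms from the stopping index onward vanish, because the $U_k$ are nested and the $\pi_k$ decrease. So this is an inspection procedure in the sense of Section 3.1.1.

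### C.3 The cost

The inspected signs always form an initial segment $\{1,\dots,R\}$. Consider the potential $\Phi=\sum_{k\le R}\pi_k^{-1}$.

Suppose $R=i$ before a query $x$. Inspecting $s_k$ for some $k>i$ requires $V\le\pi_k$. By (4), it also requires $s_l(x-c_{l-1})>0$ for each $i<l<k$. These signs are still uniform, so $s_k$ is inspected with conditional probability at most $\pi_k2^{-(k-i-1)}$.

The expected increase of $\Phi$ in one query is therefore at most 2. For an estimator of cost $N$, this gives $\mathbb E\Phi\le2N$ at termination.

Apply Lemma 2 with $p=2$, $v_k=r_k$ and $w_k=1/r_k$. Its left side is at least $J-2\delta/r_J\ge J/2$. When $R\ge1$,
$$\Big(\sum_{k\le R}\frac{s_k}{r_k}\Big)^2\le\frac4{r_R^2}\le10^4\,\Phi ,$$
and the sum is zero when $R=0$. Hence $J/2\le2\sigma(2\cdot10^4N)^{1/2}$, that is,
$$N\gtrsim J^2/\sigma^2 .$$

For Theorem 2, the inequalities $r_{J+1}<4\delta$ and $J\ge1$ give $J\gtrsim\log(\rho/\delta)$.

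For Theorem 3, we have $r_{J+1}=36(r_1/36)^{2^J}<4\delta$. This gives
$$2^J>\frac{\log(9/\delta)}{\log(36000/\sigma)}.$$
Together with $J\ge1$ and $\sigma\le1/2$, it yields
$$J\gtrsim\log\frac{2\log(1/\delta)}{\log(1/\sigma)} .$$
This proves both lower bounds. ∎
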